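# Argmax-Consistent Polyhedral Surrogates for Constrained Top-$k$ Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotas, budgets, and diversity rules often restrict which $k$ of $n$ labels a predictor may return. The usual practice is to score the labels and return the allowed set of largest total score. Without constraints, Finocchiaro, Frongillo, Goodwill, and Thilagar showed that their polyhedral surrogate is consistent with this argmax link. We determine how far this fact extends.

Their construction is consistent with the argmax link exactly when the problem is a product of unconstrained top-$k$ problems. A consistent *monotone* surrogate, one that never rewards raising a wrong label's score, exists exactly when the allowed sets are the bases of a matroid. One explicit hinge-like loss serves all matroids with linear regret constant $n-1$, and no convex loss serving them all does better. Without monotonicity, a single polyhedral surrogate is consistent for every constraint. However, for $4\le k\le n/2$, the best regret constant of any convex surrogate is $k^{\Theta(n)}$ in the worst case, whereas a tailored link always achieves $n$.

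## 1 Introduction

A page of $k$ search results is rarely an arbitrary $k$-subset of the $n$ candidates. It may have to avoid near-duplicates, cover several categories, or respect a budget. We model such rules by a family $\mathcal F$ of allowed $k$-sets and keep the top-$k$ loss, which charges $1$ when the returned set misses the true label. To predict, one learns a score $u_y$ for each label and returns an allowed set of largest total score. This *argmax link* is attractive because it uses the solver one would run if the label probabilities were known.

The scores are learned by minimizing a surrogate loss. Polyhedral (convex and piecewise-linear) surrogates are of particular interest because, when consistent, they bound target regret linearly in surrogate regret [12]. The embedding framework of Finocchiaro, Frongillo, and Waggoner [11] provides one for every discrete loss, but it also chooses the link. Finocchiaro, Frongillo, Goodwill, and Thilagar [10] applied the framework to top-$k$ classification. They noted that nothing in it guarantees compatibility with the argmax link, and then proved that their surrogate $L_k$ is compatible anyway. Was this a coincidence?

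Other work does not settle the question. Nowak-Vila, Bach, and Rudi [18] give a linear bound with argmax decoding under assumptions: reports and labels coincide, the loss is symmetric, and optimal reports have probability bounded away from zero. Cao, Bao, Feng, and An [6] obtain linear bounds for all discrete losses, again with a tailored link. The SPO+ loss [8] keeps the argmax link, but its consistency guarantee needs distributional symmetry. Squared loss keeps the link without assumptions, at the cost of a square-root bound.

We answer the question at three levels.

| Surrogate used with the argmax link | Families for which consistency is possible | Linear regret constant |
|---|---|---|
| The construction in [10] | Exactly the products of top-$k$ problems | |
| Any monotone surrogate | Exactly the matroids | $n-1$, optimal for one convex loss serving all matroids |
| Any convex surrogate | All families, by one polyhedral loss | $k^{\Theta(n)}$ for the worst family, when $4\le k\le n/2$ |

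We first delimit what existing kinds of surrogate can do (§3). We then give two new polyhedral surrogates (§4). The second construction applies to every discrete loss, so the link in the existence theorem of [11] can always be taken to be the plug-in rule. Finally, we prove a lower bound for arbitrary convex surrogates (§5).

## 2 Setting

Let $\mathcal Y=\{1,\dots,n\}$, let $\Delta_{\mathcal Y}$ be the set of distributions on $\mathcal Y$, and fix $1\le k<n$. A *family* is a nonempty collection $\mathcal F$ of $k$-subsets of $\mathcal Y$. Its loss is $\ell(S,y)=\mathbb 1\{y\notin S\}$ for $S\in\mathcal F$.

We write $\mathbf 1_S$ for the indicator vector of $S$, $u(S)$ for $\sum_{i\in S}u_i$, and $\sigma_m(u)$ for the sum of the $m$ largest entries of $u$. The notation $S-i+j$ removes $i$ and inserts $j$. Define
$$P_{\mathcal F}=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal F\},\qquad T_{\mathcal F}(u)=\arg\max_{S\in\mathcal F}u(S).$$
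The optimal reports at $p\in\Delta_{\mathcal Y}$ are $T_{\mathcal F}(p)$. An *argmax link* is any $\psi:\mathbb R^n\to\mathcal F$ with $\psi(u)\in T_{\mathcal F}(u)$.

### 2.1 Calibration and Regret Bounds

A surrogate is a function $L:\mathbb R^n\times\mathcal Y\to\mathbb R_+$. It is convex, or polyhedral, if each $L(\cdot,y)$ is. We write $L(u)$ and $\ell(r)$ for the vectors of losses over labels, and set
$$\underline L(p)=\inf_u\langle p,L(u)\rangle,\qquad R_L(u,p)=\langle p,L(u)\rangle-\underline L(p).$$
The target regret $R_\ell$ is defined in the same way.

**Definition 2.1.** The pair $(L,\psi)$ is *calibrated* if, for every $p\in\Delta_{\mathcal Y}$,
$$\inf\{R_L(u,p):R_\ell(\psi(u),p)>0\}>0.$$
It *has constant $C$* if $R_\ell(\psi(u),p)\le C\,R_L(u,p)$ for all $u$ and $p$.

As in [10], calibration is our formal notion of consistency. Having a constant implies calibration. Since rescaling $L$ rescales $C$, we compare constants only for *normalized* surrogates, meaning those with $L(0,y)\le1$ for all $y$. The four surrogates studied in [10] are normalized.

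For polyhedral surrogates, calibration does not depend on how ties are broken.

**Lemma 2.2.** Let $L$ be polyhedral and $\psi$ an argmax link. Then $(L,\psi)$ is calibrated if and only if $R_L(u,p)=0$ implies $T_{\mathcal F}(u)\subseteq T_{\mathcal F}(p)$.

*Proof.* If $S\in T_{\mathcal F}(u)$, then $\psi(u+t\mathbf 1_S)=S$ for all $t>0$. Letting $t\to0$ proves necessity. Conversely, for each $S\notin T_{\mathcal F}(p)$, the polyhedral function $R_L(\cdot,p)$ attains its infimum on the polyhedral cone $\{u:S\in T_{\mathcal F}(u)\}$. By assumption this infimum is positive. ∎

### 2.2 Matroids

We call $\mathcal F$ a *matroid* if it is the set of bases of one. We call it a *product of top-$k$ problems* if, for some partition $\mathcal Y=\bigcup_gY_g$ and integers $0\le k_g\le|Y_g|$,
$$\mathcal F=\{S:|S\cap Y_g|=k_g\text{ for all }g\}.$$
Every such product is a matroid. We use three classical facts.

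**Theorem 2.3.**

1. (Gelfand, Goresky, MacPherson, and Serganova [13].) A family $\mathcal F$ is a matroid if and only if every edge of $P_{\mathcal F}$ is parallel to some $e_i-e_j$.
2. (Brualdi [5].) For bases $S,S'$ of a matroid, there is a bijection $\beta:S\setminus S'\to S'\setminus S$ such that every $S-i+\beta(i)$ is a basis.
3. (Krogdahl [15].) For a basis $S$, join $i\in S$ to $j\notin S$ when $S-i+j$ is a basis. The components of this *swap graph* are the connected components of the matroid. In particular, they do not depend on $S$, and all bases meet a given component in the same number of labels.

## 3 Previous Surrogates Under Constraints

The construction behind $L_k$ in [10, 11], which also appears in [7, 9], applies to any family:
$$L_{\mathcal F}(u,y)=\max_{p\in\Delta_{\mathcal Y}}\Big\{\langle p,u\rangle+1-\max_{S\in\mathcal F}p(S)\Big\}-u_y .$$
When $\mathcal F$ contains all $k$-sets, this is $L_k$.

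Call a surrogate *monotone* if $L(u,y)$ is nondecreasing in $u_j$ for each $j\ne y$. The loss $L_{\mathcal F}$ is monotone. So are cross-entropy and the top-$k$ hinge losses of [17, 20]. We first analyze this whole class, and then $L_{\mathcal F}$ itself.

### 3.1 Analysis of Monotone Surrogates

The following result assumes neither convexity nor continuity. Theorem 4.2 will give its converse.

**Theorem 3.1.** If some monotone surrogate is calibrated with an argmax link for $\mathcal F$, then $\mathcal F$ is a matroid.

*Proof.* Let $p\in\Delta_{\mathcal Y}$ and $w\in\mathbb R^n_+$ have disjoint supports. Choose $u$ with regret below the infimum in Definition 2.1. By monotonicity, $R_L(u-tw,p)\le R_L(u,p)$ for all $t\ge0$, so $\psi(u-tw)\in T_{\mathcal F}(p)$. For large $t$, this set also minimizes $w(\cdot)$ over $\mathcal F$. Thus some allowed set simultaneously maximizes $p(\cdot)$ and minimizes $w(\cdot)$.

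Now take $c\in\mathbb R^n$ and $\tau\in\mathbb R$, and write
$$c-\tau\mathbf 1=(c-\tau\mathbf 1)_+-(\tau\mathbf 1-c)_+.$$
Some allowed set maximizes the first part and minimizes the second. (This is trivial if the first part is zero.) Since $T_{\mathcal F}(c)=T_{\mathcal F}(c-\tau\mathbf 1)$, every member of $T_{\mathcal F}(c)$ must then maximize the first part.

Let $\mathbf 1_S,\mathbf 1_{S'}$ be the ends of an edge of $P_{\mathcal F}$. If $T_{\mathcal F}(c)=\{S,S'\}$, we obtain
$$\sum_{i\in S\setminus S'}(c_i-\tau)_+=\sum_{j\in S'\setminus S}(c_j-\tau)_+\qquad\text{for all }\tau.$$
Hence $\max_{i\in S\setminus S'}c_i=\max_{j\in S'\setminus S}c_j$.

The vectors $c$ with $T_{\mathcal F}(c)=\{S,S'\}$ form a nonempty open subset of the hyperplane $c(S)=c(S')$. We have covered this subset by finitely many hyperplanes $c_i=c_j$, so one of them equals that hyperplane. The edge is therefore parallel to some $e_i-e_j$, and Theorem 2.3(1) applies. ∎

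The proof uses labels of probability zero, which Definition 2.1 allows. Restricting to full support would not rescue a linear regret bound, since such a bound extends to the boundary of $\Delta_{\mathcal Y}$ by continuity.

### 3.2 Analysis of $L_{\mathcal F}$

By the minimax theorem,
$$L_{\mathcal F}(u,y)=1+\min_{z\in P_{\mathcal F}}\max_i(u_i-z_i)-u_y.$$
Consider the decompositions $u=z+\alpha\mathbf 1-w$ with $z\in P_{\mathcal F}$, $\alpha\in\mathbb R$, and $w\ge0$. Each satisfies
$$L_{\mathcal F}(u,y)\le1-z_y+w_y,\tag{1}$$
with equality when $\alpha$ is as small as possible. It follows that $\underline{L_{\mathcal F}}(p)=1-\max_{S\in\mathcal F}p(S)$, and that the minimizers at $p$ are exactly
$$u=z+\alpha\mathbf 1-w,\qquad z\in\operatorname{conv}\{\mathbf 1_S:S\in T_{\mathcal F}(p)\},\quad w\ge0,\quad\langle p,w\rangle=0.\tag{2}$$
This extends [10, Lemma 4.3].

A simple diversity rule already breaks calibration. Let $n=5$ and $k=2$, and allow at most one of the near-duplicates $1,2,3$. At $p=(\frac14,\frac14,\frac14,\frac18,\frac18)$ there are six optimal pairs. Their average $u=(\frac13,\frac13,\frac13,\frac12,\frac12)$ is a minimizer by (2). It links to $\{4,5\}$, the worst allowed pair.

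**Theorem 3.2.** The surrogate $L_{\mathcal F}$ is calibrated with an argmax link if and only if $\mathcal F$ is a product of top-$k$ problems.

*Proof. Necessity.* By Theorem 3.1, $\mathcal F$ is a matroid. We claim that two disjoint allowed swaps can always be made together. That is, let $S\in\mathcal F$, and take distinct $c,d\in S$ and distinct $a,b\notin S$. If $S-c+a$ and $S-d+b$ are allowed, we claim that $B+a+b$ is allowed, where $B=S-c-d$.

Suppose not. Give weight $4$ to each label in $B$, weight $3$ to $a,b$, weight $2$ to $c,d$, and weight $1$ to the rest. Let $p$ be proportional to these weights. The unique heaviest $k$-set is the forbidden set $B+a+b$. The sets $S-c+a$ and $S-d+b$ weigh one less, so they are optimal, while $S$ weighs two less.

By (2), their midpoint $u=\mathbf 1_B+\frac12\mathbf 1_{\{a,b,c,d\}}$ is a minimizer at $p$. But $S\in T_{\mathcal F}(u)$, which contradicts Lemma 2.2. This proves the claim.

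Now consider a path with edges $ca,cb,db$ in the swap graph of a basis $S=B+c+d$. The sets $B+a+d$, $B+b+d$, and $B+b+c$ are allowed. Apply the claim at $B+b+d$, swapping $b$ for $a$ and $d$ for $c$. It shows that $B+a+c$ is allowed, so $da$ is also an edge.

Every component of every swap graph is therefore complete bipartite. By Theorem 2.3(3), every swap within a component of the matroid is allowed at every basis. Hence $\mathcal F$ is a product of top-$k$ problems.

*Sufficiency.* This is [10, Theorem 4.4] carried out block by block. Let $u$ be as in (2), without loss of generality with $\alpha=0$, and suppose $S\in T_{\mathcal F}(u)\setminus T_{\mathcal F}(p)$. Some block $Y_g$ then contains $i\in S$ and $j\notin S$ with $p_i<p_j$. Let $\tau$ be the $k_g$-th largest probability in that block.

*Case 1: $p_i<\tau$.* Then $u_i\le z_i=0$. At least $k_g$ labels of the block have $z_y>0$. They all have $p_y\ge\tau>0$, and hence $u_y=z_y>0$. This contradicts $i\in S$.

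*Case 2: $p_i\ge\tau$.* Then $p_j>\tau$, so $u_j=z_j=1$. Every $y\in S\cap Y_g$ has $z_y\ge u_y\ge u_j=1$. Thus $z(Y_g)\ge k_g+1$, a contradiction.

Lemma 2.2 now gives calibration. ∎

## 4 Two New Consistent Surrogates

Both new surrogates have the form $F(u)-u_y$, as $L_k$ does. We choose $F$ so that it does not increase when score is moved from the linked report to another report.

**Lemma 4.1.** Let $\ell$ be a discrete loss, $\psi$ a link, and $L(u,y)=F(u)-u_y$ a surrogate. Suppose that for some $\eta>0$, all $u$, and all reports $r$,
$$F\big(u+\eta(\ell(\psi(u))-\ell(r))\big)\le F(u).$$
Then $(L,\psi)$ has constant $1/\eta$.

*Proof.* Take $r$ optimal at $p$. The displayed move lowers the expected surrogate loss by at least $\eta\langle p,\ell(\psi(u))-\ell(r)\rangle=\eta R_\ell(\psi(u),p)$. ∎

### 4.1 One Hinge-Like Loss for All Matroids

Recall from [10] that $L_k(u,y)=\max_m\{\sigma_m(u)/m+(1-k/m)_+\}-u_y$. We change only the offsets:
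$$L^{\rm mat}(u,y)=\max_{1\le m\le n}\left\{\frac{\sigma_m(u)}m+\frac{m-1}{n-1}\right\}-u_y .$$
This loss is nonnegative, normalized, monotone, and polyhedral, and it can be evaluated by sorting $u$. It depends on neither $k$ nor $\mathcal F$, so the constraint may be chosen after training.

**Theorem 4.2.** For every matroid and every argmax link, $L^{\rm mat}$ has constant $n-1$.

*Proof.* Let $F$ be the maximum in the definition of $L^{\rm mat}$, and let $\eta=1/(n-1)$. We first show that
$$u_i\ge u_j\quad\Longrightarrow\quad F(u+\eta(e_j-e_i))\le F(u).\tag{3}$$
A similar invariant is used for cup games in [16].

Shift $u$ along $\mathbf 1$ so that $F(u)=0$. The condition $F(u)\le0$ says that $u(A)\le f(|A|)$ for all $A\subseteq\mathcal Y$, where $f(a)=-\eta a(a-1)$. The move increases $u(A)$ only when $j\in A$ and $i\notin A$, and then by $\eta$. For such a set, with $a=|A|$,
$$2u(A)\le u(A+i)+u(A-j)\le f(a+1)+f(a-1)=2f(a)-2\eta.$$
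This proves (3).

Let $S=\psi(u)$ and $S'\in\mathcal F$, and take $\beta$ from Theorem 2.3(2). Since $S$ has the largest score, $u_i\ge u_{\beta(i)}$ for each $i\in S\setminus S'$. The pairs $\{i,\beta(i)\}$ are disjoint, so we may apply (3) to them in turn. This gives $F(u+\eta(\mathbf 1_{S'}-\mathbf 1_S))\le F(u)$. Since $\ell(S)-\ell(S')=\mathbf 1_{S'}-\mathbf 1_S$, Lemma 4.1 applies. ∎

### 4.2 The Constant $n-1$ Is Optimal

**Theorem 4.3.** Fix $k$, and let $L$ be a normalized convex surrogate. Suppose that for every rank-$k$ matroid, $L$ has constant $C$ with some link, not necessarily an argmax link. Then $C\ge n-1$.

*Proof.* Extend $\underline L$ and the regrets homogeneously to $\mathbb R^n_+$. Fix $p>0$ with $p_i=p_j$ for some $i\ne j$, and put $g(t)=\underline L(p+te_j)$. We claim that the slope of this concave function drops by at least $2/C$ at $0$.

Consider a matroid whose only bases are $B+i$ and $B+j$. For small $t>0$, choose $u^\pm$ with $R_L(u^\pm,p\pm te_j)\le t^2$. Then $u^+$ links to $B+j$ and $u^-$ links to $B+i$. Some $u$ on the segment between them lies in the closure of both link regions. By continuity, $R_L(u,p\pm te_j)\ge t/C$ for both signs. Adding these inequalities gives
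$$2\langle p,L(u)\rangle\ge g(t)+g(-t)+2t/C.$$
On the other hand, $p=2(p\pm te_j)-(p\pm2te_j)$, so
$$\langle p,L(u^\pm)\rangle\le2g(\pm t)+2t^2-g(\pm2t)=g(0)+o(t).$$
By convexity, $\langle p,L(u)\rangle\le g(0)+o(t)$ as well. Letting $t\to0$ proves the claim.

Now let $p_1>\dots>p_n>0$ be a point where $\underline L$ is differentiable. As $p_j$ increases it passes $j-1$ other coordinates, and the slope of $\underline L$ stays nonnegative because $L\ge0$. Hence $\partial_j\underline L(p)\ge2(j-1)/C$. By normalization and Euler's identity,
$$\sum_jp_j\ \ge\ \underline L(p)=\sum_jp_j\,\partial_j\underline L(p)\ \ge\ \frac2C\sum_j(j-1)p_j.$$
Points of differentiability are dense, so we may let $p$ tend to the uniform distribution. This gives $C\ge n-1$. ∎

### 4.3 One Polyhedral Loss for All Families

Beyond matroids, Theorem 3.1 forces us to give up monotonicity. The move in Lemma 4.1 is a perceptron-type update, since it adds a vector having nonpositive inner product with $u$. Iterates of such updates stay bounded by the perceptron cycling theorem [3, 4]. Adler et al. [1] construct bounded convex invariant regions for the closely related error diffusion algorithm.

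We need a polyhedral and quantitative form of these facts. Its proof, in §A, follows that literature in using a hierarchy of subspaces.

**Lemma 4.4.** Let $D\subset\mathbb R^n$ be a nonempty finite set of nonzero vectors of Euclidean norm at most $1$, spanning a space of dimension $d$. Let $\nu$ be the least volume of a parallelepiped, of any positive dimension, spanned by linearly independent members of $D$. Put $\eta=\nu/(2\cdot3^d)$. There is a polytope $K$ inside the unit ball, with $0$ in its interior, such that
$$u\in K,\quad\delta\in D,\quad\langle u,\delta\rangle\le0\quad\Longrightarrow\quad u+\eta\delta\in K.$$

For a general discrete loss, a *plug-in link* chooses $\psi(u)\in\arg\min_r\langle u,\ell(r)\rangle$. For a family $\mathcal F$, these are the argmax links.

**Theorem 4.5.** Every discrete loss has a normalized polyhedral surrogate that has a finite constant, and is therefore calibrated, with every plug-in link. Moreover, for each $n$ and $k$, a single such surrogate $L^{\rm all}$ has constant $(18k)^{n/2}$ for all families of $k$-sets.

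*Proof.* We may assume the loss vectors are not all equal. Let $\rho$ bound the norms of their differences, and let $D$ consist of the nonzero vectors $(\ell(r)-\ell(r'))/\rho$. Take $K$ and $\eta$ from Lemma 4.4, and set
$$F(u)=\min\{\tau\ge1:u\in\tau K\},\qquad L(u,y)=F(u)-u_y.$$
This loss is polyhedral and normalized. It is nonnegative because $F(u)\ge\|u\|_2$.

Let $\tau=F(u)$, and let $\delta\in D$ satisfy $\langle u,\delta\rangle\le0$. Both $u/\tau$ and $u/\tau+\eta\delta$ lie in $K$. Since $\tau\ge1$, convexity gives $(u+\eta\delta)/\tau\in K$, and so $F(u+\eta\delta)\le F(u)$. A plug-in link has $\langle u,\ell(\psi(u))-\ell(r)\rangle\le0$ for every $r$. Lemma 4.1 therefore gives the constant $\rho/\eta$.

For the second statement, use the differences between all pairs of $k$-sets, with $\rho=\sqrt{2k}$ and $d=n-1$. Independent integer vectors have Gram determinant at least $1$, so $\nu\ge\rho^{-(n-1)}$. Thus $\rho/\eta\le2\cdot3^{n-1}\rho^n\le(18k)^{n/2}$. ∎

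## 5 The Cost of the Argmax Link

With a tailored link, $L_{\mathcal F}$ is normalized and has constant $n$, by the Carathéodory argument of Cao et al. [6]. Indeed, choose $z$ giving equality in (1), write it as a convex combination of at most $n$ indicator vectors, and link to a set of largest weight. The surrogate regret is at least the weighted average of the target regrets of these sets.

The bound in Theorem 4.5 is far larger. Exponential constants are known to arise for particular surrogates in structured prediction [19]. We show that here no convex surrogate avoids them, even one designed for a single family.

**Theorem 5.1.** There is an $n_0$ such that the following holds for all $n\ge n_0$ and $4\le k\le n/2$. For some family of $k$-sets, every normalized convex surrogate having constant $C$ with an argmax link satisfies
$$C\ \ge\ \frac{k^{\,n/2400}}{9n}.$$

Together with Theorem 4.5, this shows that the optimal constant for the worst family is $k^{\Theta(n)}$. It is already exponential for $k=4$, where the link can be computed by enumeration.

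The proof has three steps. We extract a convex set from the surrogate, find a three-dimensional configuration for which any such set is large, and encode that configuration in a family.

### 5.1 Stable Sets

For finite $X\subset\mathbb R^d$, let $T_X(s)=\arg\max_{v\in X}\langle s,v\rangle$. The *direction space* of $X$ is the span of its pairwise differences. We identify a family with its set of indicator vectors.

**Definition 5.2.** Let $Z\subset\mathbb R^d\times\mathbb R^d$ be nonempty, compact, and convex, and let $K(Z)=\{x:(s,x)\in Z\}$. We call $Z$ *stable for $X$* if
$$x+w-v\in K(Z)\qquad\text{for all }(s,x)\in Z,\ v\in T_X(s),\ w\in X.$$

We call $s$ the *score* of the point $(s,x)$. The next lemma exploits the fact that all allowed sets tie at the uniform distribution. On the minimizers there, the convex functions $L(\cdot,y)$ have constant sum, so each is affine. The proof, in §B, also covers surrogates that do not attain their infimum.

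**Lemma 5.3.** Suppose $\mathcal F$ has direction space $\mathbf 1^\perp$, and some normalized convex surrogate has constant $C$ with an argmax link. Then $\mathcal F$ has a stable set $Z\subset\mathbf 1^\perp\times\mathbb R^n$ such that $\dim Z\le n$ and $\|x\|_1\le Cn$ on $K(Z)$.

We need two general properties of stable sets.

**Lemma 5.4.** Let $Z$ be stable for $X$.

1. Let $q\in\mathbb R^d$ and $h=\max_{x\in K(Z)}\langle q,x\rangle$. For all $(s,x)\in Z$ and $v\in T_X(s)$,
$$\max_{w\in X}\langle q,w\rangle-\langle q,v\rangle\le h-\langle q,x\rangle.$$
In particular, $T_X(s)\subseteq T_X(q)$ on $Z_q=\{(s,x)\in Z:\langle q,x\rangle=h\}$, and $Z_q$ is stable for $T_X(q)$.
2. Suppose $X$ is partitioned into classes that all have direction space $U$. For each $x_0\in K(Z)$, there is $(s,x)\in Z$ with $x\in x_0+U$ and $s\perp U$.

*Proof.* For (1), stability gives $\langle q,x+w-v\rangle\le h$. Equality holds when $(s,x)\in Z_q$ and $v,w\in T_X(q)$.

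For (2), let $\bar v$ be the average of the class containing $v$, and let $Z'=\{(s,x)\in Z:x\in x_0+U\}$. Send $(s,x)\in Z'$ to the set
$$\big\{(s',x')\in Z':\ x'-x\in\operatorname{conv}\{\bar v-v:v\in T_X(s)\}\big\}.$$
These sets are convex, and they are nonempty by stability. The correspondence has closed graph because $T_X(s')\subseteq T_X(s)$ for $s'$ near $s$.

By Kakutani's theorem there is a fixed point $(s,x)$. At that point, $0$ is a convex combination of vectors $\bar v-v$ with $v\in T_X(s)$. Each satisfies $\langle s,\bar v-v\rangle\le0$, so equality holds for some such $v$. Then $\langle s,\cdot\rangle$ is constant on the class of $v$, which means $s\perp U$. ∎

### 5.2 A Three-Dimensional Obstruction

Take a cube and push the center of each facet slightly outward:
$$X_\epsilon=\{\pm1\}^3\cup\{\pm(1+\epsilon)e_i:i=1,2,3\},\qquad0<\epsilon\le\tfrac12.$$

**Lemma 5.5.** If $Z$ is stable for $X_\epsilon$ and $\dim Z\le4$, then the $\ell_\infty$ diameter $\Lambda$ of $K(Z)$ satisfies $10\Lambda^3\epsilon\ge1$.

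*Proof.* The set $K(Z)$ contains a translate of $X_\epsilon$, so it has nonempty interior and $\Lambda\ge2$. For each coordinate $i$ and sign $\sigma$, choose $(s^{i\sigma},x^{i\sigma})\in Z$ maximizing $\sigma x_i$. Call $\sigma(x^{i\sigma}_i-x_i)$ the *$(i,\sigma)$-depth* of $(s,x)$. Lemma 5.4(1) has two consequences.

- At depth less than $\epsilon$, the only member of $T_{X_\epsilon}(s)$ is $\sigma(1+\epsilon)e_i$. Hence $(1+\epsilon)\sigma s_i>\|s\|_1$, which gives
$$\sum_{j\ne i}|s_j|<\epsilon|s_i|.\tag{4}$$
- At depth at most $1$, every $v\in T_{X_\epsilon}(s)$ has $\sigma v_i>0$. By reflection symmetry, $\sigma s_i\ge0$.

Let $M_i=\max_Z|s_i|$, which is positive by (4). We may assume $M_3$ is the smallest of the three.

Since $\dim Z\le4$, the six functions $1,x_1,x_2,x_3,s_1,s_2$ are linearly dependent on $Z$. The first four are independent. So there is an identity
$$g:=a_1s_1+a_2s_2=c_0+\langle c,x\rangle\quad\text{on }Z,\qquad\max\{|a_1|,|a_2|\}=1.$$
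We bound $\max_Z|g|$ from both sides.

*Lower bound.* Choose $j$ with $|a_j|=1$, and choose $(s,x)\in Z$ and $\sigma$ with $\sigma s_j=-M_j$. The point
$$(1-1/\Lambda)(s^{j\sigma},x^{j\sigma})+(1/\Lambda)(s,x)$$
has $(j,\sigma)$-depth at most $1$. Hence $|s_j^{j\sigma}|\ge M_j/\Lambda$. By (4), at $(s^{j\sigma},x^{j\sigma})$ we have
$$|g|\ge(1-\epsilon)M_j/\Lambda\ge M_3/(2\Lambda).$$

*Upper bound.* By stability and convexity, $K(Z)$ contains the eight points
$$x^{3\sigma}+\big(\pm\tfrac12,\pm\tfrac12,-\sigma\epsilon/2\big),\qquad\sigma=\pm1.$$
They have $(3,\sigma)$-depth $\epsilon/2$, so (4) gives $|g|\le\zeta:=\epsilon M_3$ at each of them. They form two horizontal unit squares at vertical distance at least $2$.

Comparing points within a square gives $|c_1|,|c_2|\le2\zeta$. Comparing the two squares then gives $|c_3|\le(1+2\Lambda)\zeta$. Throughout $Z$, therefore,
$$|g|\le(1+5\Lambda+2\Lambda^2)\zeta\le5\Lambda^2\epsilon M_3.$$
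Combining the two bounds proves the lemma. ∎

### 5.3 Proof of Theorem 5.1

The next lemma, proved in §C, realizes $X_\epsilon$ as a projection of a family of $k$-sets.

**Lemma 5.6.** For $n\ge n_0$ and $4\le k\le n/2$, there are $0<\epsilon\le\min\{\frac12,k^{-n/800}\}$ and a linear map $\pi:\mathbb R^n\to\mathbb R^3$ with $\|\pi x\|_\infty\le2\|x\|_1$ such that the following holds. For each $v\in X_\epsilon$, the collection
$$\mathcal F_v=\{S:|S|=k,\ \pi\mathbf 1_S=v\}$$
is nonempty and has direction space $U=\ker\pi\cap\mathbf 1^\perp$.

Let $\mathcal F=\bigcup_v\mathcal F_v$. Its direction space contains $U$ and is mapped onto $\mathbb R^3$ by $\pi$. It therefore equals $\mathbf 1^\perp$, and $\dim U=n-4$. Given a surrogate with constant $C$, take $Z$ from Lemma 5.3.

Each $s\in\mathbf 1^\perp$ orthogonal to $U$ determines, linearly, a vector $\bar s\in\mathbb R^3$ with $\langle s,\delta\rangle=\langle\bar s,\pi\delta\rangle$ for all $\delta\in\mathbf 1^\perp$. Define
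$$\bar Z=\{(\bar s,\pi x):(s,x)\in Z,\ s\perp U\}.$$
Lemma 5.4(2), applied to the classes $\mathcal F_v$, gives $K(\bar Z)=\pi K(Z)$. If $v\in T_{X_\epsilon}(\bar s)$, then $\mathcal F_v\subseteq T_{\mathcal F}(s)$. Applying $\pi$ to the stability condition for $Z$ now shows that $\bar Z$ is stable for $X_\epsilon$.

We next bound its dimension. Let $q\in\mathbf 1^\perp$ be the outer normal of a facet of $P_{\mathcal F}$. Apply Lemma 5.4(2) to $Z_q$, with $T_{\mathcal F}(q)$ as a single class. This yields a score $s$ parallel to $q$. It is nonzero because $T_{\mathcal F}(s)\subseteq T_{\mathcal F}(q)\ne\mathcal F$. The facet normals span $\mathbf 1^\perp$, so the scores in $Z$ do too.

Consider the map sending $(s,x)$ to the orthogonal projection of $s$ onto $U$. The image of $Z$ spans $U$ and contains $0$, so the affine hull of $Z$ is mapped onto $U$. The zero set within that hull has dimension at most $n-(n-4)=4$. Hence $\dim\bar Z\le4$.

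Finally, $K(\bar Z)$ has $\ell_\infty$ diameter at most $4Cn$. Lemma 5.5 gives $10(4Cn)^3\ge k^{n/800}$, and so $C\ge k^{n/2400}/(9n)$. ∎

## 6 Discussion

The compatibility of $L_k$ with the argmax link is special to top-$k$: among constrained problems, the construction keeps this property only for products. For matroid constraints, which include per-category caps, changing the offsets in $L_k$ restores consistency with constant $n-1$.

For any other family, no monotone loss is calibrated with the argmax of its raw scores. One must change the link or use a non-monotone loss. The first option always gives constant $n$. The second is always possible with a polyhedral loss, but may cost $k^{\Theta(n)}$.

Theorem 5.1 concerns linear bounds only. The squared loss $\|u-e_y\|_2^2$ satisfies $R_\ell\le\sqrt{2kR_L}$ with the argmax link, so the obstruction appears at small regret. We have not matched the constants in the two exponents, and the lower bound does not cover $k=2,3$. We also give no efficient way to evaluate $L^{\rm all}$. The loss $L^{\rm mat}$ is easy to evaluate, and its empirical performance remains to be tested.

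## A Additional Derivations for $L^{\rm all}$

We prove Lemma 4.4. All norms in this section are Euclidean.

**Constructing the polytope.** Let $\mathcal V$ be the finite collection of subspaces spanned by subsets of $D$. For $V\in\mathcal V$, let $\nu_V$ be the least volume of a basis of $V$ drawn from $D$, with $\nu_{\{0\}}=1$. Put
$$r_V=3^{\dim V}/\nu_V\ge1,\qquad r=\max_Vr_V\le1/(2\eta).$$
If $\delta\in D\setminus V$, $V'=V+\mathbb R\delta$, and $h=\operatorname{dist}(\delta,V)$, then $\nu_{V'}\le h\nu_V$. Hence
$$h\,r_{V'}\ge3r_V.\tag{5}$$

Choose a finite set $N_V\subset V^\perp$ that comes within distance $1$ of every point of $V^\perp$ of norm at most $3r$. Define the polyhedral functions
$$f_V(u)=\max_{z\in N_V}\big(2\langle z,u\rangle-\|z\|^2\big),\qquad\Phi(u)=\max_{V\in\mathcal V}\big(f_V(u)+r_V^2\big).$$
Each $f_V$ is invariant under translation by $V$. For $\|u\|\le3r$,
$$\operatorname{dist}(u,V)^2-1\le f_V(u)\le\operatorname{dist}(u,V)^2,\qquad\|u\|^2\le\Phi(u)\le\|u\|^2+r^2.\tag{6}$$

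Let $K_0=\{u:\Phi(u)\le r^2+1\}$. By (6), this polyhedron contains the unit ball and misses the sphere of radius $2r$. It is convex, so it lies inside that sphere. We take $K=\eta K_0$.

**Invariance.** Let $u\in K_0$ and $\delta\in D$ with $\langle u,\delta\rangle\le0$. Put $u'=u+\delta$, so that $\|u'\|\le3r$. It suffices to show $\Phi(u')\le\Phi(u)$. Let $V$ attain the maximum in $\Phi(u')$. If $\delta\in V$, then $f_V(u')=f_V(u)$ and we are done.

Otherwise, let $\delta'$ be the projection of $\delta$ onto $V^\perp$, let $h=\|\delta'\|\le1$, and let $V'=V+\mathbb R\delta$. Write $\Pi_V$ for the projection onto $V$. From $\Phi(u')\ge\|u'\|^2$ and (6), we get $\|\Pi_Vu'\|\le r_V$. Therefore
$$\langle u',\delta'\rangle=\langle u',\delta\rangle-\langle\Pi_Vu',\delta\rangle\le1+r_V\le2r_V.$$
Comparing the terms for $V$ and $V'$ in $\Phi(u')$, and using (5) and (6), gives
$$\langle u',\delta'\rangle^2=h^2\big(\operatorname{dist}(u',V)^2-\operatorname{dist}(u',V')^2\big)\ge h^2(r_{V'}^2-r_V^2-1)\ge7r_V^2.$$
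These two inequalities force $\langle u',\delta'\rangle\le-2$. Hence
$$\operatorname{dist}(u,V)^2=\operatorname{dist}(u',V)^2-2\langle u',\delta'\rangle+h^2\ge\operatorname{dist}(u',V)^2+4.$$
By (6), $f_V(u)\ge f_V(u')$, and so $\Phi(u)\ge\Phi(u')$. ∎

## B Additional Derivations for Stable Sets

We prove Lemma 5.3. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Put $G(u)=\sum_yL(u,y)$ and $G^*=\inf G$. Normalization gives $G^*\le n$. Call a sequence $(u_j)$ *minimizing* if $G(u_j)\to G^*$. Let $Z$ be the set of limits of
$$\big(\Pi u_j,\,-C\,L(u_j)\big)$$
over the minimizing sequences for which this limit exists. Since $L\ge0$, every $x\in K(Z)$ has $\|x\|_1=CG^*\le Cn$.

**Compactness.** Fix $S\in\mathcal F$ and $p=\mathbf 1_S/k$. Every other allowed set has regret at least $1/k$ at $p$. Choose $u^S$ with $R_L(u^S,p)<1/(2Ck)$, and choose $\theta\in(0,1)$ with $\theta(n+1)<1/(2Ck)$.

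If $G(u)\le n+1$, then by convexity $(1-\theta)u^S+\theta u$ has surrogate regret below $1/(Ck)$, so it links to $S$. It follows that $\langle u,\mathbf 1_S-\mathbf 1_{S'}\rangle$ is bounded below on $\{G\le n+1\}$ for all $S,S'\in\mathcal F$. These differences span $\mathbf 1^\perp$ and are closed under negation, so $\Pi u$ is bounded on that set.

Thus $Z$ is the intersection of the nested nonempty compact sets
$$\operatorname{cl}\{(\Pi u,-CL(u)):G(u)\le G^*+1/j\},\qquad j\ge1.$$
It is therefore nonempty and compact.

**Convexity and dimension.** Let $z^1,\dots,z^N\in Z$ arise from minimizing sequences $(u_j^i)_j$. Let $\alpha_j\to\alpha$ be probability vectors in $\mathbb R^N$. The vector
$$\sum_i\alpha_{j,i}L(u_j^i)-L\Big(\sum_i\alpha_{j,i}u_j^i\Big)$$
is nonnegative by convexity. Its coordinate sum tends to $0$, so the vector does too. Hence $\sum_i\alpha_{j,i}u_j^i$ is a minimizing sequence that yields $\sum_i\alpha_iz^i$. In particular, $Z$ is convex.

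Now take $N=n+2$. By Radon's theorem, there are probability vectors $\alpha_j,\beta_j$ with disjoint supports such that $\sum_i\alpha_{j,i}u_j^i=\sum_i\beta_{j,i}u_j^i$. Along a subsequence they converge to vectors $\alpha,\beta$ with disjoint supports, and $\sum_i\alpha_iz^i=\sum_i\beta_iz^i$. Any $n+2$ points of $Z$ are thus affinely dependent, so $\dim Z\le n$.

**Stability.** Let $(s,-C\lambda)\in Z$ arise from $(u_j)$, and let $S\in T_{\mathcal F}(s)$ and $S'\in\mathcal F$. Choose positive $\theta_j\to0$ with $\|\Pi u_j-s\|/\theta_j\to0$, and put
$$u_j'=(1-\theta_j)u_j+\theta_j\mathbf 1_S.$$
For large $j$, the set $S$ is the unique member of $T_{\mathcal F}(u_j')$, so $\psi(u_j')=S$. Convexity gives $\limsup_jL(u_j',y)\le\lambda_y$ for each $y$. The regret bound therefore implies
$$p(S')-p(S)\le C\big(\langle p,\lambda\rangle-\underline L(p)\big)\qquad\text{for all }p\in\Delta_{\mathcal Y}.$$

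Put $\lambda'=\lambda-(\mathbf 1_{S'}-\mathbf 1_S)/C$. We have shown that $\langle p,\lambda'\rangle\ge\underline L(p)$ for all $p$. By separation, $\lambda'$ lies in the closure of the convex, upward closed set $\bigcup_u(L(u)+\mathbb R^n_+)$. So $L(u_j'')+\xi_j\to\lambda'$ for some $u_j''$ and $\xi_j\ge0$.

Since $|S|=|S'|$, the coordinates of $\lambda'$ sum to $G^*$. Hence $\xi_j\to0$ and $(u_j'')$ is minimizing. Passing to a subsequence on which $\Pi u_j''$ converges, we obtain
$$-C\lambda+\mathbf 1_{S'}-\mathbf 1_S=-C\lambda'\in K(Z).\qquad∎$$

## C Additional Derivations for the Hard Family

We prove Lemma 5.6. We force large weights with short linear relations by means of a Hadamard matrix, in the spirit of Håstad [14] and Alon and Vu [2].

**Parameters.** Assume $n\ge200$. Let $m$ be the largest power of two not exceeding $\min\{k-2,n/100\}$. Then $m\ge2$ and $k\le100m\le m^8$. Let $t=\lfloor n/(50m)\rfloor$, so that $n/100\le mt\le n/50$. Set
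$$W=m^{mt}\ge k^{n/800},\qquad\epsilon=1/W.$$
Let $H$ be an $m\times m$ matrix with entries $\pm1$ and $H^\top H=mI$, indexed from $0$.

**Building the labels.** We create labels with weights in $\mathbb Z^3$. Along the way we record *relations*, which are sets of at most $k-1$ labels of total weight zero. Start with three seed labels of weights $e_1,e_2,e_3$. We maintain the following property:

> (R) A real function on the labels that sums to zero on every recorded relation is determined by its values on the seeds.

We use two operations.

*(a) Negated sum.* Given one or two existing labels, add a label whose weight is minus their total, and record the resulting relation. It has size at most $3\le k-1$, and (R) is preserved.

*(b) Multiplication by $m^m$.* Given a label $x_0$ of weight $\omega$, add labels $x_1,\dots,x_m$ with weights $m^j\omega$. Also add labels $y_0,\dots,y_{m-1}$ with weights $\sum_{j<m}H_{ij}m^j\omega$. Using (a), add a negation of every $x_j$ and $y_i$. This uses $4m+1$ new labels, whose weights have norm at most $m^m\|\omega\|_\infty$. The weights satisfy
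$$y_i=\sum_{j<m}H_{ij}x_j,\qquad x_{j+1}=\sum_{i<m}H_{ij}y_i\qquad(0\le i,j<m).$$
Using the negations, each equation becomes a relation on $m+1\le k-1$ distinct labels, which we record. For any function as in (R), these equations force $x_{j+1}=mx_j$. All new values are thus determined by the value at $x_0$, and (R) is preserved.

Apply (b) $t$ times in succession from each seed, obtaining labels of weights $We_i$. With a bounded number of uses of (a), create for each $v\in X_\epsilon$ a label $a_v$ of weight $Wv$, keeping all weights of $\ell_\infty$ norm at most $2W$. Finally, for each $v$, add a negation $a_v'$ of $a_{-v}$. Then $a_v$ and $a_v'$ have the same weight, and no recorded relation contains both.

We have used $3t(4m+1)+O(1)\le0.27n+O(1)$ labels. For $n\ge n_0$, at least $n/2\ge k$ labels remain. Give them weight zero and call them *blanks*. Let $\pi e_y$ be the weight of label $y$ divided by $W$. Then $\|\pi x\|_\infty\le2\|x\|_1$.

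**The direction spaces.** By (R), the indicators of the recorded relations and of the individual blanks span a space of codimension at most $3$. This space lies in $\ker\pi$, so it equals $\ker\pi$. Fix a blank $b_0$. The map $z\mapsto z-\langle\mathbf 1,z\rangle e_{b_0}$ sends $\ker\pi$ onto $U$. Hence $U$ is spanned by the vectors
$$e_b-e_{b_0}\quad(b\text{ a blank}),\qquad\mathbf 1_B-|B|\,e_{b_0}\quad(B\text{ a recorded relation}).$$

Fix $v\in X_\epsilon$. Either of $a_v,a_v'$, together with any $k-1$ blanks, forms a member of $\mathcal F_v$. Since there are at least $k$ blanks, the direction space of $\mathcal F_v$ contains every $e_b-e_{b_0}$.

Given a recorded relation $B$, choose $a\in\{a_v,a_v'\}\setminus B$. Then $B+a$, together with $k-1-|B|$ blanks, is also in $\mathcal F_v$. Comparing it with a set made of $a$ and $k-1$ blanks shows that the direction space contains $\mathbf 1_B-|B|e_{b_0}$. The direction space therefore contains $U$, and the reverse inclusion follows from the definition of $\mathcal F_v$. ∎
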